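# When Does Symmetry Reduce Zeroth-Order Query Complexity? A Characterization for Known Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter symmetry has been proposed as a reason why zeroth-order (ZO) optimization can escape its dependence on the dimension $d$. Existing guarantees use the codimension of an orbit, deteriorate away from stationary points, and have no matching lower bounds. We determine what a symmetry is worth for every compact orthogonal group known to the algorithm, in the worst case over smooth invariant objectives and with computation not counted.

The number of exact function values needed to estimate a gradient at $\theta$ is the metric entropy of the segments centered at $\theta$ that are shortest paths between orbits, up to a logarithmic factor and a constant rescaling of the accuracy. In the same sense, up to polylogarithmic factors, this entropy gives the cost of minimization under a local Polyak–Łojasiewicz condition with a fixed absolute constant.

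Whether a symmetry helps is then decided by one number: the expected distance between two Gaussian perturbations of a point after their best alignment by the group. If it tends to zero, $o(d)$ queries suffice at every fixed accuracy, and the possible gradients at each point of the unit ball lie near a subspace of dimension $o(d)$. If it stays bounded below, $\Omega(d/\log d)$ queries are necessary at some fixed accuracy.

## 1 Introduction

ZO methods fine-tune very large networks using forward passes alone (Malladi et al., 2023), although their worst-case query complexity grows linearly with $d$. A common explanation is that the Hessian has low effective rank. Anonymous (2026) looks for the cause of this property in parameter symmetry. That work bounds the effective rank by the orbit codimension plus a nonstationarity term, and derives a convergence rate for ZO-SGD when both are small on a region containing the iterates.

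This sufficient condition leaves much undecided. The nonstationarity term can be of order $d$ at a constant distance from a stationary orbit. Finite groups have codimension $d$ and receive no guarantee. When the condition fails, it is unclear whether the fault lies with the analysis, the algorithm, or the symmetry. We therefore ask:

> *Given a symmetry group, how many function values does the best algorithm need, and for which groups is this much less than $d$?*

We answer for compact groups $G\le \mathrm O(d)$ known to the algorithm, finite or continuous, and objectives with a Lipschitz gradient. Our contributions are as follows.

1. **The cost of a gradient.** The possible gradients at a point correspond exactly to the shortest segments between orbits centered there (Proposition 1). Their metric entropy determines the cost of gradient estimation, up to a logarithm and a constant factor in the accuracy (Theorem 1). The lower bound covers adaptive randomized algorithms with exact values and unrestricted queries.

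2. **The cost of optimization.** Under a local Polyak–Łojasiewicz (PL) condition, the same entropy gives a convergence guarantee with no nonstationarity term and no containment assumption. For a fixed absolute PL constant and exact values, we prove a lower bound that matches up to logarithms and a constant factor in the accuracy (Theorem 2).

3. **A criterion for when symmetry helps.** One alignment distance separates the groups that allow $o(d)$ queries from those that require $\Omega(d/\log d)$. It also controls the dimension of a subspace that approximately contains all gradients at a point, and the entropy of the orbit space (Theorem 3 and Corollary 1).

## 2 Related Work

**Effective rank and ZO complexity.** Malladi et al. (2023) and Yue et al. (2023) replace $d$ by spectral measures of the Hessian. Peng et al. (2026) prove matching randomized bounds under a curvature trace bound. These works assume low-dimensional curvature. The closest work is Anonymous (2026), which derives it from symmetry. That analysis allows noncompact groups and needs only an upper Hessian bound, and its algorithm does not use the group. Ours assumes more about the group and the smoothness, and characterizes the optimal cost.

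**Lower bounds from exact values.** One real number can encode an entire instance, so counting bits gives no lower bound. Kerger (2026), Zhang et al. (2026), and Xia & Yuan (2026) overcome this with explicit hard families in settings without symmetry. An arbitrary group offers no such family. We instead show how to modify *any* finite family of smooth invariant functions, with bounded gradients at the point of interest, so that an exact value reveals only logarithmically many bits.

**Symmetry and orbit spaces.** Known invariances improve Bayesian optimization over kernel classes (Brown et al., 2024). Artemev et al. (2026) use the equivariance of gradients along an orbit to approximate curvature. Aligning networks by permutations is central to model merging (Ainsworth et al., 2023). Gorodski et al. (2023) study the worst-case alignment distance, which is the diameter of a spherical quotient. Our criterion uses an average-case distance. Standard tools are credited where we use them.

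## 3 Motivating Examples and Preliminaries

### 3.1 Motivating Examples

The first example shows why it matters that the group is known.

**Example 1 (Rotations).** Spherical ZO-SGD needs $\Theta(d\log(1/\epsilon))$ queries on $\|\theta\|^2/2$ (Anonymous, 2026). Yet every rotation-invariant objective has a radial gradient, which one finite difference estimates.

The next two show that codimension can greatly overestimate the cost. Their claims are proved in Section 5.

**Example 2 (Spectral objectives).** Let $\mathrm O(n)$ act by conjugation on symmetric $n\times n$ matrices. Every orbit has codimension at least $n$. Nevertheless, $O(\log^2 n)$ queries estimate a gradient in the unit ball to fixed accuracy.

**Example 3 (Neuron permutations).** Let the symmetric group permute $m$ neurons with $p$ parameters each, so $d=mp$. Every orbit has codimension $d$. Nevertheless, $o(d)$ queries suffice at fixed accuracy if $(\log m)/p\to\infty$. If this ratio is bounded, $\Omega(d/\log d)$ are necessary at some fixed accuracy.

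### 3.2 Functions with a Known Compact Symmetry

Throughout, $d\ge2$, $B$ is the closed unit ball, and $C,c>0$ are absolute constants that may change between occurrences. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 1 (Known symmetry).** The group $G\le\mathrm O(d)$ is compact and known to the algorithm. The objective belongs to the class $\mathcal F$ of $1$-smooth functions satisfying $f(gx)=f(x)$ for all $g\in G$ and $x\in\mathbb R^d$.

Write $\rho(x,y)=\min_{g\in G}\|gx-y\|$ for the distance between orbits.

**Definition 1 (Segment entropy).** Let
$$K_\theta=\{v\in B:\ \rho(\theta-v,\theta+v)=2\|v\|\}.$$
Let $S(\theta,\epsilon)$ be the logarithm of the least number of Euclidean $\epsilon$-balls covering $K_\theta$, and put $S(\epsilon)=\sup_{\theta\in B}S(\theta,\epsilon)$. Let $H(\epsilon)$ be the logarithm of the least number of $\epsilon$-balls for $\rho$ covering $B$.

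Thus $v\in K_\theta$ means that no symmetry provides a shortcut between the ends of the segment $[\theta-v,\theta+v]$.

For optimization we use the usual local PL condition, on a ball large enough to contain a descent path (Oymak & Soltanolkotabi, 2019; Liu et al., 2022).

**Assumption 2 (Local PL condition).** We have $f\ge0$ and $0<\nu\le1$. The closed ball $U$ of radius $4\sqrt{f(\theta_0)/\nu}$ around the given starting point $\theta_0$ lies in $B$, and $\frac12\|\nabla f\|^2\ge\nu f$ on $U$.

Algorithms may be randomized and adaptive. They evaluate $f$ exactly at arbitrary points, have a fixed query budget, and must succeed with probability $2/3$ on each instance. Computation is free.

**Definition 2 (Query complexities).** $Q(\theta,\epsilon)$ is the least budget needed to estimate $\nabla f(\theta)$ within $\epsilon$, over all $f\in\mathcal F$ with $\|\nabla f(\theta)\|\le1$. $Q_{\rm PL}(\nu,\epsilon)$ is the least budget needed to find $x$ with $f(x)\le\epsilon^2$ under Assumptions 1 and 2.

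## 4 Main Theoretical Results

### 4.1 The Cost of a Gradient

We first identify all the information that symmetry gives about a gradient.

**Proposition 1.** *For every $\theta\in\mathbb R^d$,*
$$K_\theta=\{\nabla f(\theta):f\in\mathcal F\}\cap B .$$
*In particular, $K_\theta$ is compact, convex and centrally symmetric. Moreover, $S(15\epsilon)\le H(\epsilon)$ for all $\epsilon>0$.*

*Proof.* The quadratic upper and lower models at $\theta$ admit an invariant function between them exactly when the segment is shortest. See Appendix A.2. □

**Theorem 1.** *Under Assumption 1, for every $\theta\in\mathbb R^d$ and $0<\epsilon\le1/2$,*
$$\frac{S(\theta,C\epsilon)}{C\log(d/\epsilon)}-1\ \le\ Q(\theta,\epsilon)\ \le\ C\big(S(\theta,\epsilon/8)+1\big).$$

*Proof.* The upper bound uses random finite differences. For the lower bound, we rewrite a family of hard objectives in a dictionary of invariant functions, only polynomially many of which are active at any point. Small Gaussian perturbations of the coefficients then limit the information in each exact value. See Appendix A.3. □

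**Remark 1.** Invariant gradients are normal to orbits. Hence $S(\theta,\epsilon)\le k\log(3/\epsilon)$ whenever the orbit of $\theta$ has codimension $k$, whether or not $\theta$ is stationary. The entropy also detects constraints from group elements that move $\theta$ by a small nonzero distance. These produce the savings in Examples 2 and 3.

### 4.2 Finite-Sample Convergence and a Matching Lower Bound

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$.*

*(a) For every $0<\nu\le1$,*
$$Q_{\rm PL}(\nu,\epsilon)\le\frac C\nu\,\log\frac1\epsilon\,\Big(S\big(\sqrt\nu\,\epsilon/200\big)+\log\frac1{\nu\epsilon}\Big).$$
*Suppose instead that each pair of queries evaluates a fresh sample loss. If sample losses are $L'$-smooth for a known $L'$ and have unbiased gradients of variance at most $\sigma^2$, the same bound holds after multiplication by $1+\sigma^2/(\nu\epsilon^2)$.*

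*(b) There is an absolute constant $\nu_0>0$ such that, for every $G$,*
$$Q_{\rm PL}(\nu_0,\epsilon)\ge\frac{S(C\epsilon)}{C\log(d/\epsilon)\log^2(1/\epsilon)}-1 .$$

*Proof.* See Appendix A.4. □

**Remark 2.** The algorithm in (a) makes ordinary spherical two-point queries and uses the group only to decode the answers. Its rate has the form of Corollary 1 of Anonymous (2026), with the segment entropy in place of the codimension and the nonstationarity term. We prove that its iterates stay in $U$ on the success event.

### 4.3 When Symmetry Helps

Segment entropy can be hard to compute. The following quantity involves only a random matching problem.

**Definition 3 (Alignment distance).** For independent $Z,Z'\sim N(0,I/d)$, let
$$\alpha=\sup_{x\in B,\ 0\le s\le1}\mathbb E\,\rho(x+sZ,\ x+sZ').$$

Since $\rho(Z,Z')\ge\big|\|Z\|-\|Z'\|\big|$, we always have $c/\sqrt d\le\alpha\le\sqrt2$.

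**Theorem 3.** *For every compact $G\le\mathrm O(d)$ and $0<\epsilon\le1$, the following hold.*

*(a) $S(\alpha^2/100)\ge\alpha^2d/200$.*

*(b) For every $\theta\in B$ there is an orthogonal projector $P$ such that*
$$\operatorname{rank}P\le C(\alpha/\epsilon)^{1/4}d,\qquad \|v-Pv\|\le\epsilon\quad\text{for all }v\in K_\theta .$$

*(c) $H(\epsilon)\le C\alpha^{1/3}\epsilon^{-1}\sqrt{\log(2/\epsilon)}\;d$.*

*Proof.* See Appendices A.5–A.7. □

**Corollary 1 (Dichotomy).** *Consider a sequence of compact groups in dimensions $d\to\infty$.*

*(i) If $\alpha\to0$, then for all fixed $\nu$ and $\epsilon$, the quantities $\sup_{\theta\in B}Q(\theta,\epsilon)$, $Q_{\rm PL}(\nu,\epsilon)$, $H(\epsilon)$ and the rank in Theorem 3(b) are all $o(d)$.*

*(ii) If $\alpha$ is bounded away from zero, then for some fixed $\epsilon$, both $\sup_{\theta\in B}Q(\theta,\epsilon)$ and $Q_{\rm PL}(\nu_0,\epsilon)$ are $\Omega(d/\log d)$, and $H(\epsilon)=\Omega(d)$.*

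*(iii) We have $\alpha\le d^{-\Omega(1)}$ if and only if there is $a>0$ with $Q_{\rm PL}(\nu_0,d^{-a})\le d^{1-a}$ for all large $d$.*

*Proof.* Combine Proposition 1 with Theorems 1–3. For (iii), if $\alpha\le d^{-b}$, Theorems 2(a) and 3(c) allow $a=b/10$. Conversely, Theorem 2(b) gives $S(Cd^{-a})\le d^{1-a}\operatorname{polylog}d$. Theorem 3(a) then forces $\alpha\le d^{-a/3}$ for large $d$. □

**Remark 3 (Effective rank).** Perturbing only in the range of $P$ replaces the Hessian by $P\nabla^2fP$, whose effective rank is at most $\operatorname{rank}P$. This loses at most $\epsilon$ of any gradient in $K_\theta$. Conversely, such projectors give $S(2\epsilon)\le\sup_\theta(\operatorname{rank}P)\log(3/\epsilon)$. By Theorem 3(a), projectors of rank $o(d)$ therefore exist throughout $B$, at every fixed accuracy, exactly when $\alpha\to0$.

## 5 Applications to Symmetric Models

### 5.1 Permutations and Spectral Objectives

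Every finite group satisfies
$$\alpha\ge\tfrac16|G|^{-1/d}.\tag{1}$$
Indeed, Anderson's inequality and a Chernoff bound give $\mathbb P(\rho(Z,Z')\le t)\le|G|(\sqrt e\,t)^d$. This is below $1/2$ at $t=|G|^{-1/d}/3$. So no group of order $e^{O(d)}$ saves more than a logarithmic factor at small fixed accuracy.

In Example 3, (1) gives $\alpha\ge m^{-1/p}/6$. For an upper bound, cover dyadic shells of the unit ball in $\mathbb R^p$. This yields $(C/\epsilon)^p\log(2m)$ points that approximate every neuron $w$ within $\frac\epsilon2\max\{\|w\|,m^{-1/2}\}$. Rounding all neurons moves a point of $B$ by at most $\epsilon$, and the rounded orbit is determined by the number of neurons at each point. Hence
$$H(\epsilon)\le(C/\epsilon)^p\log^2(2m).$$
By Corollary 1, $\alpha\to0$ exactly when $(\log m)/p\to\infty$. Diagonalization reduces the covering bound in Example 2 to the case $p=1$, $m=n$. Proposition 1 and Theorem 1 then give its claim.

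### 5.2 Gauge Symmetries of Transformers

Lower bounds can also be transferred to some noncompact groups.

**Corollary 2.** *Consider a Transformer with $\ell$ SwiGLU blocks whose gate matrices have size $p\times h$, where $h\le e^p$, and put $d_g=\ell ph\ge2$. Let $\Gamma$ be generated by the value–output changes of basis, the rescalings of the linear SwiGLU branches, and the permutations of heads and hidden neurons. Over $1$-smooth $\Gamma$-invariant objectives, both problems of Definition 2 require at least $c\,d_g/\log d_g-1$ queries, at an absolute constant accuracy, with $\nu=\nu_0$ and a worst-case $\theta\in B$.*

*Proof.* The group $\Gamma$ acts on the gate matrices only by permuting columns. Every function of the gates that is invariant under these $(h!)^\ell$ permutations is therefore $\Gamma$-invariant. For this action on $\mathbb R^{d_g}$, (1) gives $\alpha\ge1/(6e)$. Apply Theorems 1, 2(b) and 3(a). □

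These symmetries include both network examples of Anonymous (2026). Any dimension-free guarantee for such a network must use more than smoothness and $\Gamma$-invariance.

## 6 Conclusion

For a known compact orthogonal group, the entropy of shortest segments between orbits determines the query cost of a gradient, and of well-conditioned local PL optimization, up to logarithms and constant changes of accuracy. The alignment distance decides whether this cost is sublinear, apart from a logarithmic gap.

The results have limitations. They concern the worst case over invariant objectives, and a particular network loss may be easier. The decoders may take exponential time. The optimization lower bound does not capture the dependence on $\nu$ or $\sigma$. We also do not prove a converse to $S(15\epsilon)\le H(\epsilon)$ beyond the polynomial relation between $S/d$ and $H/d$ implied by Theorem 3.

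## A Theoretical Results

### A.1 Supporting Lemmas

Put $q(x)=\|x\|^2/2$. The next two lemmas are invariant forms of Ilmanen's lemma and Lasry–Lions regularization (see Bernard, 2010).

**Lemma 1.** *Let $\underline f\le\overline f$ be finite invariant functions with $\underline f+q$ convex and $\overline f-q$ concave. Then some $f\in\mathcal F$ satisfies $\underline f\le f\le\overline f$.*

*Proof.* Let $\Phi$ be the convex envelope of $\overline f+q$. It is invariant and at least $\underline f+q$. The inequality $\Phi(x+z)+\Phi(x-z)-2\Phi(x)\le2\|z\|^2$ holds for $\overline f+q$. It passes to the envelope by translating each convex combination by $\pm z$. So for $f=\Phi-q$, the function $f+q$ is convex and $f-q$ is concave, which means that $f$ is $1$-smooth. □

**Lemma 2.** *(a) If $h$ is invariant and $1$-Lipschitz and $\lambda>0$, there is an invariant $(1/\lambda)$-smooth $h_\lambda$ with $|h_\lambda-h|\le\lambda/2$ and $\|\nabla h_\lambda\|\le3$.*

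*(b) If $h$ is invariant and $(1/r)$-Lipschitz, there is an invariant $(C/r^2)$-smooth $\chi:\mathbb R^d\to[0,1]$ with $\|\nabla\chi\|\le C/r$, equal to $1$ on $\{h\le0\}$ and to $0$ on $\{h\ge1\}$.*

*Proof.* Let
$$h^+(x)=\inf_y\Big\{h(y)+\tfrac{\|x-y\|^2}{2\lambda}\Big\}+\tfrac\lambda2,\qquad h^-(x)=\sup_y\Big\{h(y)-\tfrac{\|x-y\|^2}{2\lambda}\Big\}-\tfrac\lambda2 .$$
Then $h-\lambda/2\le h^-\le h\le h^+\le h+\lambda/2$. Apply Lemma 1 to $\lambda h^\pm$ and divide by $\lambda$. Over a step of length $\lambda$ along its gradient, $h_\lambda$ increases by at least $\lambda\|\nabla h_\lambda\|-\lambda/2$ and by at most $2\lambda$. This proves (a).

For (b), compose $(rh)_{r/2}/r$ with a fixed smooth function equal to $1$ below $1/4$ and to $0$ above $3/4$. □

We use two further facts. First, if $A\subset RB$ is covered by $N$ balls of radius $\eta$, the Gaussian maximal inequality gives
$$\mathbb E\sup_{v\in A}\langle v,Z\rangle\le\eta+R\sqrt{2(\log N)/d}.\tag{2}$$
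Second, $\rho$ is positively homogeneous. Hence $\lambda K_\theta\subset K_{\lambda\theta}$ for $0<\lambda\le1$, and for all $x\in\mathbb R^d$ and $0\le s\le1$,
$$\mathbb E\rho(x+sZ,x+sZ')\le\alpha\max\{1,\|x\|\}.\tag{3}$$

### A.2 Proof of Proposition 1

The argument is the interpolation criterion for smooth functions (Le Gruyer, 2009), specialized to an orbit. Define
$$\underline f(y)=\tfrac12\|v\|^2-\tfrac12\rho(y,\theta+v)^2,\qquad \overline f(y)=\tfrac12\rho(y,\theta-v)^2-\tfrac12\|v\|^2 .$$
These are the tightest invariant bounds implied by the models $\langle v,y-\theta\rangle\mp\frac12\|y-\theta\|^2$. Thus $f\in\mathcal F$ has $f(\theta)=0$ and $\nabla f(\theta)=v$ exactly when $\underline f\le f\le\overline f$.

The functions $\underline f+q$ and $\overline f-q$ are respectively a maximum and a minimum of affine functions. By Lemma 1, such an $f$ exists exactly when $\underline f\le\overline f$. Since
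$$\min_y\{\rho(y,\theta+v)^2+\rho(y,\theta-v)^2\}=\tfrac12\rho(\theta-v,\theta+v)^2,$$
this is equivalent to $\rho(\theta-v,\theta+v)\ge2\|v\|$. The reverse inequality always holds, so the first claim follows. For $v\in K_\theta$, write $f_v$ for the resulting function.

Now take $v,w\in K_\theta$ and $g\in G$. Put $u=(v-w)/2\in K_\theta$ and $s=\|g\theta-\theta\|$. The identities $f_u(g\theta)=f_u(\theta)$ and $\nabla f_w(g\theta)=gw$ give
$$|\langle u,g\theta-\theta\rangle|\le s^2/2,\qquad\|gw-w\|\le s .$$
Consequently,
$$\|g(\theta+\tfrac w4)-(\theta+\tfrac v4)\|\ge\|g\theta-\theta-\tfrac u2\|-\tfrac s4\ge\sqrt{\tfrac{s^2}2+\tfrac{\|u\|^2}4}-\tfrac s4\ge\tfrac16\|v-w\|.$$
For $\theta\in B$, the map $v\mapsto\frac45(\theta+v/4)$ therefore sends points more than $15\epsilon$ apart to points of $B$ more than $2\epsilon$ apart in $\rho$. Hence $S(15\epsilon)\le H(\epsilon)$. □

### A.3 Proof of Theorem 1

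**Upper bound.** Let $v=\nabla f(\theta)$, and let $\mathcal N$ be an $\epsilon/8$-cover of $K_\theta$ of minimum size. Take an $n\times d$ matrix $A$ with independent $N(0,1/n)$ entries, where $n=C(\log|\mathcal N|+1)$. With probability at least $2/3$,
$$\tfrac12\|w-v\|\le\|A(w-v)\|\le\tfrac32\|w-v\|\qquad\text{for all }w\in\mathcal N .$$
Using $n+1$ values and a small finite-difference radius, obtain $y$ with $\|y-Av\|\le\epsilon/16$. The minimizer $\hat v$ of $\|Aw-y\|$ over $\mathcal N$ satisfies $\frac12\|\hat v-v\|\le3\epsilon/16+\epsilon/8$, so $\|\hat v-v\|\le\epsilon$.

**Hard functions.** Write $T_r=\{y:\rho(y,\theta)\le r\}$. Lemma 2 gives a cutoff $\chi$ equal to $1$ on $T_1$ and to $0$ outside $T_2$. Fix an absolute $c_0\le1/2$ so that, for all $v\in K_\theta$, the value, gradient and smoothness constant of $c_0\chi f_v$ are at most $1/2$.

Let $v_1,\dots,v_M$ be a maximal subset of $K_\theta$ with pairwise distances above $4\epsilon/c_0$. Then $\log M\ge S(\theta,4\epsilon/c_0)$. Let $h_i$ be the average of $c_0\chi f_{v_i}$ over balls of radius $\epsilon$. It is invariant, $C^2$, and supported in $T_3$, and
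$$|h_i|,\ \|\nabla h_i\|,\ \|\nabla^2h_i\|\le\tfrac12,\qquad\operatorname{Lip}(\nabla^2h_i)\le d/\epsilon,\qquad\|\nabla h_i(\theta)-c_0v_i\|\le\epsilon/2 .$$
The Lipschitz bound holds because uniform measures on $\epsilon$-balls with centers $t$ apart are within $dt/(2\epsilon)$ in total variation.

**An invariant partition of unity with small overlap.** We use the random shifts of Miller et al. (2013). For a small $\delta$ fixed below, let $z_1,\dots,z_N$ be a $\delta$-net of $\theta+4B$ with $N\le(12/\delta)^d$. Every point of $T_4$ is within $\rho$-distance $\delta$ of this net. For independent standard exponential variables $X_j$, set
$$s_j(y)=X_j-\rho(y,z_j)/\delta,\qquad t_j(y)=\max_l s_l(y)-s_j(y).$$

At a fixed $y$, more than $m$ indices satisfy $t_j(y)\le4$ with probability at most $(1-e^{-4})^m$. To see this, condition on the $(m+1)$-st largest score and on which indices exceed it. By memorylessness, each of those $m$ scores exceeds it by more than $4$ with probability at least $e^{-4}$, independently.

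Take $m=\lceil Cd\log(12/\delta)\rceil$. By a union bound, we can fix the $X_j$ so that $\max_jX_j\le\log(4N)$ and at most $m$ indices have $t_j\le4$ at each net point. Each $t_j$ is invariant and $(2/\delta)$-Lipschitz. So at any $y\in T_4$, at most $m$ indices have $t_j(y)\le2$. Since $\max_ls_l(y)\ge-1$, these indices satisfy
$$\rho(y,z_j)\le(\log(4N)+3)\delta\le m\delta .$$

Apply Lemma 2(b) to $t_j/2$ to obtain $b_j$, and put $\phi_j=b_j/\sum_lb_l$. The denominator is at least $1$, and $\phi_j$ is supported in $\{t_j\le2\}$. Almost everywhere on $T_4$,
$$\|\nabla\phi_j\|\le Cm/\delta,\qquad\|\nabla^2\phi_j\|\le Cm^2/\delta^2 .$$

**A sparse representation.** The second-order Taylor polynomials of the $h_i$ at $z_j$ lie in a space of dimension at most $D=2d^2$. Choose among them a basis of their span with maximum determinant (a barycentric spanner; Awerbuch & Kleinberg, 2004). Call the corresponding functions $h_{j1},\dots,h_{jD}$, padding with zeros.

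By Cramer's rule there are coefficients $a^i_{jl}\in[-1,1]$ such that
$$r_{ij}=\sum_la^i_{jl}h_{jl}-h_i$$
vanishes to second order at $z_j$. By invariance it does so on the whole orbit of $z_j$. Its Hessian is $\Lambda$-Lipschitz, where $\Lambda=(D+1)d/\epsilon$. Hence, on the part of $T_4$ supporting $\phi_j$,
$$\|\nabla^kr_{ij}\|\le\Lambda(m\delta)^{3-k},\qquad k=0,1,2 .$$

For $a\in\mathbb R^{ND}$, define the invariant function
$$F_a=\sum_{j,l}a_{jl}\,\phi_jh_{jl}.$$
It is supported in $T_3$, and each value depends on at most $mD$ coefficients. We have $F_{a^i}-h_i=\sum_j\phi_jr_{ij}$. By the product rule, the gradient and the almost-everywhere Hessian of this difference are bounded by $C\Lambda m^6\delta$. Choosing $\delta=c(\epsilon/d)^{18}$ makes this at most $\epsilon/4$.

Changing every coefficient by at most $\beta=c\epsilon\delta^2/(m^3D)$ changes these derivatives by at most another $\epsilon/4$. Therefore
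$$\|a-a^i\|_\infty\le\beta\quad\Longrightarrow\quad F_a\in\mathcal F,\quad\|\nabla F_a(\theta)-c_0v_i\|\le\epsilon .\tag{4}$$
In particular, $\|\nabla F_a(\theta)\|\le1$.

**The information bound.** We finish with a Gaussian channel argument, as in adaptive sparse recovery (Price & Woodruff, 2013). Draw $J$ uniformly from $\{1,\dots,M\}$, and set $a=a^J+\tau\xi$, where $\xi$ is standard Gaussian and $\tau=\beta/\sqrt{2\log(200ND)}$. The hypothesis of (4) holds for $i=J$ with probability at least $0.99$.

Run an optimal algorithm on $F_a$. It has $n=Q(\theta,\epsilon)\le d+1$ queries, since coordinate differences suffice. By (4) and the separation of the $v_i$, its output identifies $J$ with probability at least $0.6$.

Condition on its internal randomness. Each query is a linear measurement of $a$ with at most $mD$ nonzero entries. After Gram–Schmidt orthogonalization, and discarding redundant queries, the observations are $Y_t=\langle a,e_t\rangle$. Here the $e_t$ are orthonormal, are determined by the past, and have at most $nmD$ nonzero entries.

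Given $J$ and the past, $Y_t$ is Gaussian with variance $\tau^2$ and mean $\langle a^J,e_t\rangle$. This mean has absolute value at most $\sqrt{nmD}$. Each observation thus has conditional mutual information with $J$ at most
$$\tfrac12\log(1+nmD/\tau^2)\le C\log(d/\epsilon),$$
because $n,m,D$ and $1/\tau$ are polynomially bounded in $d/\epsilon$. Fano's inequality gives $0.6\log M-\log2\le Cn\log(d/\epsilon)$. □

### A.4 Proof of Theorem 2

**(a) Estimating a gradient.** Exact values are the case $\sigma=0$, $L'=1$. Put $\gamma=\sqrt{2\nu}\,\epsilon$. At $\theta\in B$ with $v=\nabla f(\theta)\in K_\theta$, the spherical two-point estimator with radius $\mu$ is within $dL'\mu$ of $d\langle Y,u\rangle u$. Here $Y$ is the sample gradient and $u$ is uniform on the sphere. For every unit $w$, the variable $d\langle Y,u\rangle\langle u,w\rangle$ has mean $\langle v,w\rangle$ and second moment at most $3(\|v\|^2+\sigma^2)$.

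We decode by medians of means (see Lugosi & Mendelson, 2019). Take a minimum $\gamma/200$-cover $\mathcal N$ of $K_\theta$, and use $C(\log|\mathcal N|+\log(1/\zeta))$ blocks of $C(1+\sigma^2/\gamma^2)$ samples each. Choose $\mu$ small. With probability $1-\zeta$, the median $M_w$ of the block means satisfies
$$|M_w-\langle v,w\rangle|\le(\|v\|+\gamma)/64$$
for every normalized difference $w$ of two points of $\mathcal N$.

Let $\hat v\in\mathcal N$ minimize $\max_w|\langle\hat v,w\rangle-M_w|$. Comparing it with the point of $\mathcal N$ nearest to $v$, along their difference, gives
$$\|\hat v-v\|\le(\|v\|+\gamma)/32+3\gamma/200\le(\|v\|+\gamma)/16 .$$

**Descent and containment.** Stop if $\|\hat v\|\le\gamma/2$, and otherwise set $\theta^+=\theta-\hat v$. Suppose $\theta\in U$, $f(\theta)\le f(\theta_0)$, and the estimate succeeds. Since $f\ge0$ is $1$-smooth, $\|v\|^2\le2f(\theta)\le\nu/8$, so $v\in K_\theta$.

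If we stop, then $\|v\|\le\gamma$, and the PL condition gives $f(\theta)\le\epsilon^2$. Otherwise $\|v\|>\gamma/3$ and $\|\hat v-v\|\le\|v\|/4$. Hence
$$f(\theta^+)\le f(\theta)-\tfrac{15}{32}\|v\|^2\le(1-\nu/2)f(\theta),$$
$$\sqrt{f(\theta)}-\sqrt{f(\theta^+)}\ge\frac{15\|v\|^2}{64\sqrt{f(\theta)}}\ge\frac{\sqrt\nu}4\|\hat v\| .$$
Summing the second bound keeps all iterates in $U$. A step is taken only if $f(\theta)>\nu\epsilon^2/9$, while $f(\theta_0)\le\nu/16$. So at most $T=C\nu^{-1}\log(1/\epsilon)$ estimates are needed. Take $\zeta=1/(3T)$.

**(b) From optimization to a correlated direction.** Fix $\|\theta\|\le1/2$ and $f\in\mathcal F$ with $v=\nabla f(\theta)\in K_\theta$. Suppose we know $\hat v\in K_\theta$, and that $w=v-\hat v$ satisfies $r/2\le\|w\|\le r\le1$. The function $\phi=f-f(\theta)-f_{\hat v}$ is invariant and $2$-smooth, with $\phi(\theta)=0$ and $\nabla\phi(\theta)=w$.

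Put $\kappa=1/200$ and $b=\kappa r/12$. Take a cutoff $\chi$ equal to $1$ on $T_{\kappa r}$ and to $0$ outside $T_{2\kappa r}$, and set
$$\psi=\chi\phi/r,\qquad F=c_1(\psi-b)^2 .$$
We have $|\psi|\le Cr$, $\|\nabla\psi\|\le C$ and $\operatorname{Lip}(\nabla\psi)\le C/r$. Thus $F\in\mathcal F$ for a small absolute $c_1$.

On $\theta+\kappa rB$ we have $\|\nabla\psi\|\ge1/4$, so $F$ satisfies the PL inequality there with $\nu_0=c_1/8$. Also $4\sqrt{F(\theta)/\nu_0}=4\sqrt8\,b\le\kappa r$. Hence Assumption 2 holds with $\theta_0=\theta$. Each value of $F$ costs one value of $f$.

Suppose $r\ge r_0:=24\epsilon/(\kappa\sqrt{c_1})$. Any $z$ with $F(z)\le\epsilon^2$ has $\psi(z)\ge b/2$. Therefore $z\in T_{2\kappa r}$ and $\phi(z)\ge\kappa r^2/24$. Replace $z$ by the point of its orbit nearest to $\theta$, and put $u=(z-\theta)/(2\kappa r)$. Then $\|u\|\le1$, and smoothness gives
$$\langle w,u\rangle\ge\frac{\kappa r^2/24-4\kappa^2r^2}{2\kappa r}\ge\frac r{100}.$$

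**Recovering the gradient.** Start from $\hat v=0$ and process the scales $r=1,\frac12,\frac14,\dots$ while $r\ge r_0$. At each scale, repeat the following $C\log(1/\epsilon)$ times:

1. Run the optimizer on $F$ within its budget, and form $u$. Discard $u$ if $\|u\|>1$.
2. Estimate $\langle w,u\rangle$ within $r/400$ by one finite difference.
3. If the estimate is at least $3r/400$, replace $\hat v$ by the projection of $\hat v+ru/200$ onto $K_\theta$.

Every accepted update has $\langle w,u\rangle\ge r/200$, and so reduces $\|w\|^2$ by at least $r^2/40000$. While $\|w\|\ge r/2$, each attempt is accepted with conditional probability at least $2/3$. A binomial tail bound and a union bound over scales show that, with probability at least $2/3$, every scale ends with $\|w\|\le r/2$. Thus
$$Q(\theta,r_0)\le C\big(Q_{\rm PL}(\nu_0,\epsilon)+1\big)\log^2(1/\epsilon).$$
Apply Theorem 1, noting that the desired bound is trivial if $r_0>1/2$. Finally, $S(\theta,2\eta)\le S(\theta/2,\eta)$ extends the conclusion from $\frac12B$ to $B$. □

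### A.5 Proof of Theorem 3(a)

We use the Maurey–Pisier rotation (Pisier, 1986). Fix $x\in B$, $s\le1$ and $0<\lambda\le1/3$. Put
$$X_t=x+s(Z\cos t+Z'\sin t).$$
For each $t$, the derivative $\dot X_t$ is independent of $X_t$ and has the law of $sZ$.

For each realization, apply Lemma 2(a) to $h=\rho(\cdot,X_0)$. At a point $y$, put $R=\max\{1,\|y\|\}$. The function $z\mapsto\lambda h_\lambda(Rz)/R^2$ belongs to $\mathcal F$. By Proposition 1,
$$\nabla h_\lambda(y)\in V_y:=3B\cap(R/\lambda)K_{y/R}.$$
The set $V_y$ does not depend on $h$. Therefore
$$\rho(X_0,X_{\pi/2})\le\lambda+\int_0^{\pi/2}\sup_{v\in V_{X_t}}\langle v,\dot X_t\rangle\,dt .$$

Each $V_y$ is covered by $e^{S(\lambda^2)}$ balls of radius $R\lambda$, and $\mathbb E\max\{1,\|X_t\|\}\le2$. Condition on $X_t$, apply (2), and take the supremum over $x$ and $s$. This gives
$$\alpha\le\lambda+\frac\pi2\Big(2\lambda+3\sqrt{2S(\lambda^2)/d}\Big)\le5\lambda+7\sqrt{S(\lambda^2)/d}.$$
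Set $\lambda=\alpha/10$. □

### A.6 Proof of Theorem 3(b)

We may assume $\alpha\le\epsilon/81$, since otherwise $P=I$ works.

**The projector.** We use a regularized optimal design (Kiefer & Wolfowitz, 1960). Put $\beta=2d/\epsilon^2$. Choose a finitely supported probability measure $\mu$ on $K_\theta$ whose matrix $\Sigma=\mathbb E_\mu vv^\top$ maximizes $\log\det(I+\beta\Sigma)$. It exists by compactness and Carathéodory's theorem. First-order optimality gives, for all $v\in K_\theta$,
$$v^\top(I+\beta\Sigma)^{-1}v\le\operatorname{tr}\big((I+\beta\Sigma)^{-1}\Sigma\big)\le d/\beta .$$
Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $1/\beta$. Then $\|v-Pv\|^2\le2d/\beta=\epsilon^2$. It remains to bound the rank.

**Invariant coordinates.** With $\Sigma^\dagger$ the pseudoinverse, define
$$F(y)=\mathbb E_\mu[f_v(y)\,\Sigma^\dagger Pv],\qquad\Psi(y)=F(y)-P(y-\theta).$$
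The map $F$ is invariant, and $DF(\theta)=P$. For any scalar function $\varphi$ on $K_\theta$, Cauchy–Schwarz gives $\|\mathbb E_\mu[\varphi(v)\Sigma^\dagger Pv]\|^2\le\beta\,\mathbb E_\mu\varphi^2$. Applying this to each coordinate of $\nabla f_v(y)-v$ yields the Hilbert–Schmidt bound
$$\|D\Psi(y)\|_{\rm HS}^2\le\beta\|y-\theta\|^2 .$$

Put $s=\sqrt{\alpha\epsilon}$ and $t=\sqrt{\alpha s}$, so that $3t\le s$. Let $m(y)=\mathbb E\Psi(y+sZ)$. For $\|y-\theta\|\le3t$, the Gaussian Poincaré inequality gives
$$\mathbb E\|\Psi(y+sZ)-m(y)\|^2\le\frac{s^2}d\,\beta\cdot2s^2=4\alpha^2 .$$
So $\Psi(y+sZ)$ lies within $3\alpha$ of $m(y)$ with probability at least $1/2$.

The likelihood ratio of $y+sZ$ with respect to $\theta+sZ$ has second moment at most $e^{9dt^2/s^2}$. By Cauchy–Schwarz,
$$\mathbb P\big(\|\Psi(\theta+sZ)-m(y)\|\le3\alpha\big)\ge\tfrac14e^{-9dt^2/s^2}.$$
These events are disjoint for means more than $6\alpha$ apart. Hence the means $m(y)$ are covered by at most $4e^{9dt^2/s^2}$ balls of radius $6\alpha$.

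**Every orbit is thin in the range of $P$.** Since $F$ is invariant and $Z$ is isotropic, $\mathbb EF(y+sZ)$ is constant on each orbit $O$. On $O$, therefore, $m(y)$ is a constant minus $P(y-\theta)$. The same covering bound thus applies to
$$A=\{P(y-\theta):y\in O,\ \|y-\theta\|\le3t\}.$$
For $W=\max_{p\in A\cup\{0\}}\langle p,Z\rangle$, inequality (2) gives
$$\mathbb EW\le6\alpha+Ct\big(d^{-1/2}+t/s\big).\tag{5}$$

**Alignment supplies a thick orbit.** By the definition of $\alpha$ and Fubini's theorem, some orbit $O$ has $\mathbb E\operatorname{dist}(\theta+tZ,O)\le\alpha$. Write a nearest point as $\theta+tZ+e$. On $\{\|Z\|\le2\}$ we have
$$W\ge t\|PZ\|^2-4\|e\| .$$
Indeed, if $\|e\|\le t$, this point contributes to $A$. Otherwise the right side is negative.

Also, $\mathbb E[\|Z\|^2;\|Z\|>2]\le\frac49\operatorname{Var}\|Z\|^2\le1/d$. Therefore
$$\mathbb EW\ge t(\operatorname{rank}P-1)/d-4\alpha .$$
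Compare this with (5). Since $\alpha/t=t/s=(\alpha/\epsilon)^{1/4}$ and $d^{-1/2}\le C\alpha$, the rank bound follows. □

### A.7 Proof of Theorem 3(c)

Let $y_1,\dots,y_M$ be a maximal subset of $B$ with pairwise $\rho$-distances above $\epsilon$, so $H(\epsilon)\le\log M$. The tubes $A_j=\{z:\rho(z,y_j)\le\epsilon/2\}$ are disjoint.

Let $\gamma$ be the law of $Z$, and put $\ell=\log(2/\epsilon)$. Each tube contains a Euclidean ball of radius $\epsilon/2$ inside $2B$, so $\gamma(A_j)\ge(c\epsilon)^d$. The average $\pi$ of the conditional laws $\gamma(\cdot\mid A_j)$ has relative entropy
$$\mathcal K=\mathrm{KL}(\pi\|\gamma)=-\frac1M\sum_j\log\gamma(A_j)-\log M\le Cd\ell .\tag{6}$$

We use Föllmer's representation (Lehec, 2013). On some filtered probability space there are a Brownian motion $W$, scaled so that $W_1\sim\gamma$, and an adapted process $u$ such that
$$X=W_1+\int_0^1u_t\,dt\sim\pi,\qquad\mathbb Eb^2=2\mathcal K,\quad\text{where } b^2=d\int_0^1\|u_t\|^2dt .$$
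Let $J$ be the index with $X\in A_J$. It is uniformly distributed.

**Delaying the drift.** Put $n=\lceil\alpha^{-2/3}\rceil$, $w_0=0$, and $w_i=\int_{(i-1)/n}^{i/n}u_t\,dt$ for $1\le i\le n$. Starting from $x_0=0$, define
$$x_{i+1}=x_i+w_i+W_{(i+1)/n}-W_{i/n}.$$
Then $X=x_n+w_n$ and $nd\sum_i\|w_i\|^2\le b^2$.

Let $e_i=\mathbb E_{\xi'}\rho(x_{i+1},x_i+w_i+\xi')$, where $\xi'$ is an independent $N(0,I/(nd))$ vector. The Brownian increment is independent of $x_i+w_i$, whose expected norm is at most $1+\sqrt{2\mathcal K/d}$. By (3), $\mathbb Ee_i\le C\alpha\sqrt\ell$. Hence $\delta=2\sum_{i<n}e_i+\|w_n\|$ satisfies
$$\mathbb E\delta\le C\sqrt\ell\,(n\alpha+n^{-1/2})\le C\alpha^{1/3}\sqrt\ell .\tag{7}$$

**Following one realization.** Fix a realization of this process. Given inputs $\zeta_0,\dots,\zeta_{n-1}$, define
$$\tilde x_0=0,\qquad\tilde x_{i+1}=\tilde x_i+g_i\zeta_i,$$
where $g_i$ is a measurable minimizer of $\|\tilde x_i-gx_i\|$ over $G$. If the inputs are independent $N(0,I/(nd))$ vectors, then $\tilde x_n\sim\gamma$. For any inputs,
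$$\rho(\tilde x_{i+1},x_{i+1})\le\rho(\tilde x_i,x_i)+\rho(x_i+\zeta_i,x_{i+1}).$$

Now shift the mean of each $\zeta_i$ to $w_i$. By Markov's inequality, the event $\rho(\tilde x_n,y_J)\le\epsilon/2+\delta$ then has probability at least $1/2$. Under this shifted law, the log-likelihood ratio against the centered law is Gaussian, with mean at most $b^2/2$ and variance at most $b^2$. It exceeds $b^2/2+2b$ with probability at most $1/4$. Thus
$$\gamma\{z:\rho(z,y_J)\le\epsilon/2+\delta\}\ge\tfrac14e^{-b^2/2-2b}.\tag{8}$$

**Shrinking the tube.** We use the classical contraction argument for parallel sets. Let $p(z)$ be a measurable choice of nearest point on the orbit of $y_J$. Put $\lambda=\epsilon/(\epsilon+2\delta)$ and $Tz=\lambda z+(1-\lambda)p(z)$. Nearest points satisfy $\langle p(z)-p(z'),z-z'\rangle\ge0$. So $T$ is injective, with a $(1/\lambda)$-Lipschitz inverse.

The map $T$ sends the tube in (8) into $A_J\subset2B$ and moves its points by at most $\delta$. The Gaussian density at $z$ is therefore at most $e^{2d\delta}$ times the density at $Tz$. Changing variables, the left side of (8) is at most
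$$\lambda^{-d}e^{2d\delta}\gamma(A_J)\le e^{4d\delta/\epsilon}\gamma(A_J).$$

Take logarithms and expectations, and use (6):
$$-\mathcal K-\log M+\frac{4d}\epsilon\,\mathbb E\delta\ \ge\ -\log4-\mathcal K-2\sqrt{2\mathcal K}.$$
The terms $-\mathcal K$ cancel. By (6), (7) and $\sqrt d\le C\alpha d$, we conclude that $\log M\le C\alpha^{1/3}\epsilon^{-1}\sqrt\ell\,d$. □
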